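# An Exponential Lower Bound for Linear Distributed Equation Solvers on Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solvable equation $Ax=b$ is to be solved by $m$ agents, each holding some rows of $[A\;\,b]$, over a directed graph which changes with time but is always strongly connected. The known guarantees for the algorithm of Mou, Liu and Morse deteriorate at least exponentially with the size of the network. It is shown that exponential cost is unavoidable for linear algorithms whose gains are determined by the time and by the agents' current in- and out-neighbors. This is so even with unlimited memory, gains of either sign, distinct labels and complete knowledge of $A$.

Let $\mu$ be the largest number of agents whose rows fail to span the row space of $A\neq0$. With messages of length $N$, such an algorithm needs at least $\lfloor\frac14N^{-1/3}2^{c\mu}\rfloor$ steps in the worst case to bring its relative error below one half, where $c>0$ is an absolute constant. The same quantity limits its asymptotic rate. Graphs with in- and out-degrees at most two suffice. On these graphs the algorithm of Mou, Liu and Morse is shown to reach relative error $\delta$ in $2^{O(\mu)}\kappa^2\log(1/\delta)$ steps, where $\kappa$ is a condition number, so the order of the exponent is sharp. Corresponding lower bounds are derived for linear tracking, least squares and consensus algorithms.

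**Index Terms:** Distributed algorithms; linear equations; consensus; switched systems; lower bounds.

## I. Introduction

When the rows of a linear equation are scattered over a network, it is natural to try to solve the equation with a linear iteration. Mou, Liu and Morse [1], building on the constrained consensus method of [2], showed that a very simple iteration works even if the links are one-way and change unpredictably. Their algorithm converges exponentially fast. However, their bound on its time constant grows like $m^{(m-1)^2}$, where $m$ is the number of agents. They asked how the rate depends on the conditioning of the equation, and how large the gain is from changes in the data to the tracking error.

Behind these questions lies a more basic one. A poor time constant might be the fault of the analysis, of the particular algorithm, or of linear iterations as such. The usual remedies for slow convergence are better weights, momentum, integral action, auxiliary states and scheduled gains, and all of them preserve linearity. This paper asks whether any such remedy can make the worst case cost polynomial in the size of the network.

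## II. The Problem

There are $m>1$ agents, and time takes the values $t=0,1,2,\ldots$. The neighbor graph $\mathbb N(t)$ has an arc from $j$ to $i$ if agent $i$ receives from agent $j$ at time $t$. It has self-arcs at all vertices, and $\mathcal N_i(t)$ is the set of agents from which $i$ receives. Agent $i$ holds a pair $(A_i,b_i)$ with at least one row. Stacking these pairs gives a nonzero $\bar n\times n$ matrix $A$ and a vector $b$ in its image. Each agent maintains an estimate $x_i(t)$ of a solution to $Ax=b$.

Write $x^*=A^+b$ for the solution of least norm and $\Pi$ for the orthogonal projection on the row space of $A$. The distance from $x$ to the solution set is then $|\Pi x-x^*|$.

Call a graph *sparse* if it is strongly connected and, apart from self-arcs, each vertex has at most two incoming and at most two outgoing arcs. The *worst case error* of an algorithm is

$$
\varepsilon(t)=\sup\frac{|\Pi x_i(t)-x^*|}{|x^*|},
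$$

where the supremum is over all agents, all nonzero $b$ in the image of $A$, and all sequences of sparse graphs. A lower bound on $\varepsilon(t)$ also holds for any larger class of sequences, including the repeatedly jointly strongly connected sequences of [1].

The difficulty of the problem depends on how redundant the agents are. As in [3], a set of agents is *partially populated* if its rows do not span the row space of $A$. Let $\mu$ be the largest size of such a set. Thus $\mu=m-1$ as soon as one agent is not redundant in the sense of [1], for example when $A$ has independent rows. The problem is to determine how quickly a linear algorithm can reduce $\varepsilon(t)$ when $\mu$ is large.

For the linear algorithms defined in §III, whose gains depend only on time and on the current local topology, this paper gives a lower bound which

1. shows that the running time or the message length is exponential in $\mu$ (Theorem 1);
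2. holds for every $A$, even if the algorithm is designed for that $A$;
3. places no restriction on state dimension or on the signs and sizes of the gains;
4. holds for all $t$, and so limits the asymptotic rate as well as the transient;
5. is matched on sparse graphs, up to the constant in the exponent and a conditioning factor, by the algorithm of [1] (Theorem 2).

Earlier work on the algorithm of [1] includes [3], which weakens the connectivity hypothesis and improves the rate bound. For consensus on fixed undirected graphs, extra memory is known to help [4], and a linear iteration with momentum converges in time linear in $m$ [5]. On changing graphs, doubly stochastic weights give polynomial time [6]. Such weights are not generally available from local information in a directed graph.

The closest published lower bounds known to us are due to Olshevsky and Tsitsiklis. In [7] they show that the equal-neighbor consensus rule can need exponential time on changing graphs. In [8] they prove a quadratic bound for all smooth memoryless averaging rules, and ask how much can be gained from memory and extra variables. Lower bounds for optimization over changing graphs, such as those in [9], are expressed in terms of the spectral properties of given mixing matrices, so they leave open the possibility of choosing better gains. We know of no published exponential lower bound which allows auxiliary states and gains of both signs.

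Some restriction on the algorithm is essential. Labeled agents which know $m$ can relay each pair $(A_i,b_i)$ in turn for $m-1$ steps, and so solve the equation exactly in $m(m-1)$ steps. This requires each agent to test whether it has received the data yet. For unrestricted algorithms in dynamic networks, see [10]–[12].

## III. The Algorithms

Let $P_i$ be the orthogonal projection on $\ker A_i$. We take the algorithm of [1] with its least norm initialization:

$$
x_i(t+1)=x_i(t)-P_i\Big(x_i(t)-\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t)\Big),\qquad x_i(0)=A_i^+b_i. \tag{1}
$$

To describe its competitors, fix positive integers $N$ and $R$. The *view* of agent $i$ in a graph is the set of arcs, with their vertex labels, which have an endpoint fewer than $R$ hops from $i$. Directions are ignored in counting hops. For $R=1$, the view tells an agent from whom it receives and to whom it sends.

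A *linear algorithm* with *message length* $N$ and *radius* $R$ is a system

$$
z_i(t+1)=\sum_{j\in\mathcal N_i(t)}M_{ij}(t)z_j(t),\qquad z_i(0)=F_ib_i,\qquad x_i(t)=H_i(t)z_i(t), \tag{2}
$$

in which $z_i$ lies in a real vector space of any dimension, all the maps are linear, and the following conditions hold.

- $M_{ij}(t)$ is a function of $t$ and of the views of agents $i$ and $j$ in $\mathbb N(t)$.
- $M_{ij}(t)$ has rank at most $N$ when $i\ne j$.
- $F_i$ and $H_i(t)$ do not depend on the graphs.

The rank condition holds if at most $N$ real numbers are sent along each arc at each step. All of the maps may depend on the labels, on $m$, and on the entire matrix $A$. No stability assumption is made.

Algorithm (1) has this form with $N=n$ and $R=1$. With suitable $N$, so do its variants with momentum, integral action or scheduled step sizes, and so does the least squares algorithm of [1]. Further examples, when their weights are computed from local degrees, are the method of [13] applied from a zero initial estimate to the costs $|A_ix-b_i|^2$, and the weight recursion of [14]. Push-sum [15], which divides one state by another, is not of this form. Neither is an algorithm whose gains are computed from past graphs.

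## IV. Organization

The main results are stated in §V and proved in §VI. Tracking is treated in §VII, least squares and consensus in §VIII, and differentiable algorithms in §IX.

The lower bound does not exhibit a single bad graph sequence. Instead it constructs a linear combination of runs in which one agent learns nothing about $b$. The coefficients have both signs, sum to one, and have a small sum of absolute values. At least one of the runs must therefore have a large error. The construction rests on three observations.

1. A long series of parallel switches contains exponentially many paths. If messages are short, the signal carried by a typical path is a combination, with exponentially small coefficients, of the signals carried by other settings of the switches (Lemma 1).
2. These other signals can be isolated at bounded cost, provided nothing feeds back into the switches. Strong connectivity forces feedback, but a second series of switches can block it. Each series does this for the other, and an induction on time closes the argument (Proposition 1).
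3. All passages through such a series within an exponentially long time window can then be cancelled. This makes it possible to imitate a disconnected network at a constant cost per window (Theorem 4).

### A. Notation

The symbol $|\cdot|$ denotes the Euclidean norm, the induced matrix norm, or cardinality. The Frobenius norm is $|\cdot|_F$ and the pseudoinverse of $A$ is $A^+$. We write $M(t,\mathbb G)$ for the block matrix $[M_{ij}(t)]$ when $\mathbb N(t)=\mathbb G$, with zero blocks where there are no arcs.

An *interval* is a set $\mathcal I=\{s,\ldots,t-1\}$ of consecutive steps. If $g=(\mathbb G_s,\ldots,\mathbb G_{t-1})$ is a sequence of graphs on $\mathcal I$, its transition matrix is

$$
\Phi_g=M(t-1,\mathbb G_{t-1})\cdots M(s,\mathbb G_s).
$$

For an empty interval this is the identity.

## V. Convergence Time

Set $c=1/3000$ and

$$
T(p)=\Big\lfloor \tfrac14\,N^{-1/3}\,2^{cp/R}\Big\rfloor . \tag{3}
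$$

The main result of this paper is the following.

**Theorem 1.** *Consider any $A\ne0$ and any linear algorithm with message length $N$ and radius $R$. If $T=T(\mu)\ge1$, then*

$$
\varepsilon(t)\ \ge\ \tfrac12\,6^{-\lfloor t/T\rfloor},\qquad t\ge0. \tag{4}
$$

Two consequences are immediate. First, a guarantee of the form $\varepsilon(t)\le C\lambda^t$ requires $\lambda\ge 6^{-1/T}\ge1-2/T$, however large $C$ may be. Second, for every $N$,

$$
\varepsilon(t)<\tfrac12\quad\Longrightarrow\quad N^{1/3}(t+1)>\tfrac14\,2^{c\mu/R}. \tag{5}
$$

Thus no linear algorithm of fixed radius has both running time and message length subexponential in $\mu$.

To compare this with (1) we need a measure of conditioning. For $\max\{\mu,1\}\le q\le m-1$, define $\kappa_q$ by

$$
\frac1{\kappa_q}=\min_{|\mathcal S|=q+1}\ \min_{u}\ \max_{i\in\mathcal S}|(I-P_i)u|,
$$

where $u$ ranges over the unit vectors in the row space of $A$. No set of $q+1$ agents is partially populated, so $\kappa_q$ is finite. For each such $u$,

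$$
|A^+|^{-2}\le|Au|^2=\sum_i|A_i(I-P_i)u|^2\le|A|_F^2\max_i|(I-P_i)u|^2 .
$$

Hence $\kappa_{m-1}$ is at most the scaled condition number $|A|_F|A^+|$.

**Theorem 2.** *Suppose that every $\mathbb N(t)$ is strongly connected and that $|\mathcal N_i(t)|\le d$ for all $i$ and $t$. For each $q$ as above, algorithm (1) satisfies*

$$
|x_i(t)-x^*|\le\Big(1-\frac1{2q\,d^{\,q}\kappa_q^2}\Big)^{\lfloor t/q\rfloor}|x^*|.
$$

With $q=m-1$ and $d=m$, this relates the rate of (1) to a condition number, as requested in [1]. On sparse graphs one may take $d=3$. Choosing $q=\mu$ and comparing with (4) gives the following.

**Corollary 1.** *Suppose that $R=1$, $n\le N\le2^{c\mu}$, $\kappa_\mu\le2^\mu$ and $0<\delta\le\frac14$. As $\mu\to\infty$, the least time at which a linear algorithm can achieve $\varepsilon(t)\le\delta$ is*

$$
2^{\Theta(\mu)}\log(1/\delta),
$$

*and algorithm (1) attains this order.*

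Without a bound on degrees, the time given by Theorem 2 contains a factor $m^{O(m)}$. The next result shows that a cost of the form $2^{O(m)}$ is still attainable in this case, if cost is measured by time and message length together as in (5).

**Theorem 3.** *For every $A$ there is a linear algorithm with radius $1$ and message length $2^m\bar n$ such that, on every sequence of strongly connected graphs,*

$$
|x_i(t)-x^*|\le|A|\,|A^+|\,(1-2^{-m})^{\lfloor t/(m-1)\rfloor}|x^*|.
$$

## VI. Analysis

### A. Exponential Cost is Necessary

Theorem 1 follows from a statement about transition matrices in which $A$ and $b$ play no part.

**Theorem 4.** *Consider a linear algorithm with message length $N$ and radius $R$. Let $\mathcal S$ be a set of $p<m$ agents, and suppose $T=T(p)\ge1$. There are disjoint sets $\mathcal L_1,\mathcal L_2\subset\mathcal S$ and agents $o_1\in\mathcal L_1$, $o_2\in\mathcal L_2$ with the following property. For each $t\ge0$ there are real numbers $\nu(g)$, indexed by the sequences of sparse graphs on $\{0,\ldots,t-1\}$, such that*

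$$
\sum_g\nu(g)=1,\qquad \sum_g|\nu(g)|\le2\cdot6^{\lfloor t/T\rfloor}, \tag{6}
$$

*and, for $r=1,2$, block $(o_r,j)$ of $\sum_g\nu(g)\Phi_g$ is zero for every $j\notin\mathcal L_r$.*

The proof is given in §VI-C.

**Proof of Theorem 1:** Let $\mathcal S$ be a partially populated set of $\mu$ agents. Choose a nonzero $x^*$ in the row space of $A$ with $A_ix^*=0$ for all $i\in\mathcal S$, and put $b=Ax^*$. Then $z_i(0)=0$ for $i\in\mathcal S$.

Let $x^g$ be the estimate of agent $o_1$ at time $t$ under the sequence $g$. By Theorem 4, $\sum_g\nu(g)x^g=0$. Therefore

$$
|x^*|=\Big|\sum_g\nu(g)(\Pi x^g-x^*)\Big|\le2\cdot6^{\lfloor t/T\rfloor}\,\varepsilon(t)\,|x^*|,
$$

which is (4). ∎

### B. Exponential Cost is Sufficient

In this subsection, a *walk* over a sequence of graphs takes one arc, possibly a self-arc, from each graph in turn. The estimate for a product of projections in the next proof is a standard one from the theory of alternating projections [16].

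**Proof of Theorem 2:** Put $e_i=x_i-x^*$. Then $e_i(0)=-P_ix^*$, each $e_i(t)$ lies in both $\ker A_i$ and the row space of $A$, and

$$
e_i(t+1)=\frac1{|\mathcal N_i(t)|}P_i\sum_{j\in\mathcal N_i(t)}e_j(t). \tag{7}
$$

Consequently

$$
e_i(t+q)=\sum w(i_0,\ldots,i_q)\,P_{i_q}\cdots P_{i_0}e_{i_0}(t),
$$

where the sum is over the walks ending at $i_q=i$. The weights $w$ sum to one, and each is at least $d^{-q}$.

Suppose $e_i(t+q)\neq0$ and let $u$ be the unit vector in its direction. Taking the inner product with $u$ gives

$$
|e_i(t+q)|\le\max_j|e_j(t)|\ \sum w(i_0,\ldots,i_q)\,|P_{i_0}\cdots P_{i_q}u|. \tag{8}
$$

By strong connectivity, each step backward in time adds at least one possible starting agent until all agents are included. The walks therefore have at least $q+1$ different starting agents. One of them, $i_0$, satisfies $|(I-P_{i_0})u|\ge1/\kappa_q$.

For a walk starting at this $i_0$, set $u_q=P_iu=u$ and $u_r=P_{i_r}u_{r+1}$ for $r<q$. By the Pythagorean theorem and the Cauchy–Schwarz inequality,

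$$
1-|u_0|^2=\sum_{r=0}^{q-1}|u_{r+1}-u_r|^2\ge\frac{|u-u_0|^2}{q}\ge\frac1{q\kappa_q^2}.
$$

The last inequality holds because $u_0\in\ker A_{i_0}$. Thus one of the norms in the sum in (8) is at most $1-1/(2q\kappa_q^2)$, and the others are at most one.

It follows that $\max_i|e_i|$ contracts by the stated factor every $q$ steps. By (7) it never increases, and initially it is at most $|x^*|$. ∎

**Proof of Theorem 3:** The agents estimate every $b_\ell$ in parallel, and each applies $A^+$ to its stacked estimates. Fix $\ell$. Agent $i$ has a register $w_i^{\mathcal S}$ for each set $\mathcal S$ of agents, and it transmits all of its registers. The estimate and the registers of agent $\ell$ always equal $b_\ell$. The other estimates start at zero.

Time is divided into epochs of $m-1$ steps. In each epoch, an agent $i\ne\ell$ acts as follows.

- At the start, it copies its estimate into all of its registers.
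- At each step, if $\mathcal S$ contains a neighbor of $i$ other than $i$, it takes the least such neighbor $j$ and replaces $w_i^{\mathcal S}$ by $w_j^{\mathcal S\setminus\{j\}}$. Otherwise it leaves $w_i^{\mathcal S}$ unchanged.
- At the end, it takes the average of its $2^m$ registers as its new estimate.

This is a linear algorithm with the stated radius and message length.

Say that a set $\mathcal S\not\ni i$ *serves* $(i,\tau)$ if some walk over the first $\tau$ graphs of the epoch goes from $\ell$ to $i$ within $\mathcal S\cup\{i\}$. We claim that if $\mathcal S$ is a minimal such set, then $w_i^{\mathcal S}=b_\ell$ after $\tau$ steps. This is clear for $i=\ell$, which covers $\tau=0$. Let $i\neq\ell$ and use induction on $\tau$.

If $i$ has no neighbor in $\mathcal S$ at the last step, then $\mathcal S$ is a minimal set serving $(i,\tau-1)$, and the register is unchanged. Otherwise let $j$ be the selected neighbor. Take a walk to $i$ within $\mathcal S\cup\{i\}$ which stays at $i$ once it arrives. By minimality it visits $j$, so $\mathcal S\setminus\{j\}$ serves $(j,\tau-1)$. No proper subset does so, since appending the arc from $j$ to $i$ would contradict the minimality of $\mathcal S$. This proves the claim.

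By strong connectivity, some set serves $(i,m-1)$. So at the end of an epoch one register of each agent is exact, and the others are copies of estimates from the start of the epoch. The largest error in the estimates of $b_\ell$, initially $|b_\ell|$, therefore contracts by $1-2^{-m}$ in each epoch. Applying $A^+$ and using $|b|\le|A||x^*|$ completes the proof. ∎

### C. Justification for Theorem 4

Fix the algorithm and the set $\mathcal S$. Put $k=\lfloor p/(1000R)\rfloor$. By (3),

$$
32NT^3\le2^k, \tag{9}
$$

and in particular $k\ge5$.

To keep track of sums of coefficients, adjoin a fictitious agent $0$ with a scalar state which never changes. It is connected to no other agent and is not counted as a vertex of any graph. Block $(0,0)$ of $\sum_g\nu(g)\Phi_g$ is then $\sum_g\nu(g)$.

#### 1) The Mixture Norm

For an interval $\mathcal I$ and a linear map $Q$ on the state space of the network, define

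$$
\|Q\|_{\mathcal I}=\min\Big\{\sum_g|\nu(g)|\ :\ Q=\sum_g\nu(g)\Phi_g\Big\},
$$

where $g$ ranges over the finitely many sequences of sparse graphs on $\mathcal I$. The value is infinite if there is no such representation. This is a norm on the span of the $\Phi_g$, and $\|\Phi_g\|_{\mathcal I}\le1$. If $\mathcal J$ immediately follows $\mathcal I$, concatenation of sequences gives

$$
\|Q_2Q_1\|_{\mathcal I\cup\mathcal J}\le\|Q_2\|_{\mathcal J}\,\|Q_1\|_{\mathcal I}. \tag{10}
$$

The subscript is omitted when the interval is clear. Norms generated by convex hulls of products are familiar from work on the joint spectral radius [17]. Signed combinations also serve as certificates for lower bounds in polynomial approximation [18].

Let $\Sigma=\{1,\ldots,16\}^k$. A *box* is a subset $\omega=\omega_1\times\cdots\times\omega_k$ of $\Sigma$. The next lemma applies the usual random sign argument together with John's theorem [19]. That theorem states that a real normed space of dimension $D$ carries a Euclidean norm $|\cdot|$ with $|v|\le\|v\|\le\sqrt D\,|v|$.

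**Lemma 1.** *Let $v_\sigma$, $\sigma\in\Sigma$, lie in a real normed space of dimension at most $D$. If $\|\sum_{\sigma\in\omega}v_\sigma\|\le C$ for every box $\omega$, then*

$$
16^{-k}\sum_{\sigma\in\Sigma}\|v_\sigma\|\le C\sqrt D\,2^{-k}.
$$

**Proof of Lemma 1:** Let $\eta_{ja}$, $1\le j\le k$, $1\le a\le16$, be independent uniform signs, and set

$$
v=\sum_\sigma\eta_{1\sigma_1}\cdots\eta_{k\sigma_k}v_\sigma .
$$

For each $j$, split $\{1,\ldots,16\}$ according to the sign of $\eta_{ja}$. This writes $v$ as a signed sum of $2^k$ sums over boxes, so $|v|\le\|v\|\le2^kC$.

The products of signs belonging to different $\sigma$ are orthonormal. Hence $\sum_\sigma|v_\sigma|^2=\mathbb E|v|^2\le4^kC^2$. By John's theorem and the Cauchy–Schwarz inequality, the average of the $\|v_\sigma\|$ is at most $\sqrt D\,(16^{-k}4^kC^2)^{1/2}$. ∎

#### 2) Switching Circuits

A *switch* consists of four disjoint directed paths of $R+1$ agents each. They are called the *forward inlet*, *forward outlet*, *return inlet* and *return outlet*. Two further arcs run from the last agents of the inlets to the first agents of the outlets, according to the position of the switch:

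| Position | Forward inlet feeds | Return inlet feeds |
|---|---|---|
| on | forward outlet | return outlet |
| off | return outlet | forward outlet |

The endpoints of these arcs are the *inner ends* of the four paths. All connections to the rest of the network are made at the *outer ends*.

A *circuit* has an input agent and an output agent, and is defined recursively.

- A switch is a circuit. Its input and output are the outer ends of its forward inlet and forward outlet.
- Two circuits are put in *series* by an arc from the output of the first to the input of the second.
- Two circuits are put in *parallel* by adding a new input agent with arcs to both inputs, and a new output agent with arcs from both outputs.

A *layer* is a parallel connection of 16 switches. A *barrier* is a series connection of an *entry switch*, $k$ layers, and an *exit switch*. A *line* is a series connection of three parts:

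1. a first barrier in parallel with one switch, called its *bypass*;
2. two *middle switches* in parallel;
3. a second barrier in parallel with its own bypass.

The *forward agents* of a line are those in its forward inlets and forward outlets, together with those added by its parallel connections.

The network contains two lines, with outputs $o_1$ and $o_2$, and is completed as follows.

- A binary *distribution tree*, directed away from its root $o_r$, has as its leaves the outer ends of the return inlets of line $r$. Let $\mathcal L_r$ consist of line $r$ and this tree.
- A binary *collection tree*, directed toward its root, has as its leaves the outer ends of the return outlets of both lines.
- A directed path leads from the root of the collection tree through all remaining agents. Its last agent, $\alpha$, has arcs to the inputs of both lines.

Each line has $32k+8\le40k$ switches. The lines and trees use at most $4R+8\le12R$ agents per switch, and so at most $960kR\le p$ agents in all. Choose these agents from $\mathcal S$. At least one agent remains for the final path, because $p<m$.

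A *setting* is a set $\mathcal O$ of switches, namely those which are on. Write $\mathbb G_{\mathcal O}$ for its graph. A *possible arc* is an arc of some $\mathbb G_{\mathcal O}$. The setting *conducts* if, in each line, $\mathbb G_{\mathcal O}$ has a path of forward agents from the input to the output.

**Lemma 2.** *If $\mathcal O$ conducts, then $\mathbb G_{\mathcal O}$ is sparse. Moreover, there are matrices $\Delta_0(t)$ and $\Delta_S(t)$ such that, for every setting,*

$$
M(t,\mathbb G_{\mathcal O})=\Delta_0(t)+\sum_{S\in\mathcal O}\Delta_S(t). \tag{11}
$$

*Block $(i,j)$ of $\Delta_S(t)$ is zero unless $i$ and $j$ both belong to the switch $S$, and $\|\Delta_S(t)\|_{\{t\}}\le2$.*

**Proof of Lemma 2:** The degree bounds follow from the construction. Disregard self-arcs. In every setting, each agent has an incoming arc and an outgoing arc, and every cycle contains one of $\alpha,o_1,o_2$. Hence each agent can reach, and can be reached from, one of these three agents.

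If $\mathcal O$ conducts, then $\alpha$ reaches each $o_r$. Also $o_r$ reaches $\alpha$, through the return inlet and return outlet of any switch of line $r$ which is on. Thus the graph is strongly connected.

Only arcs between inner ends vary. An outer end, or an agent which is in no switch, is at least $R$ hops from every inner end, so its view is the same in all settings. An agent in a switch $S$ is more than $R$ hops from the inner ends of the other switches, so its view depends only on the position of $S$. It follows that block $(i,j)$ of $M$ is independent of the setting unless $i$ and $j$ lie in the same switch. In that case it depends only on the position of that switch. This gives (11), with $\Delta_0(t)=M(t,\mathbb G_\emptyset)$.

Finally, the setting with all switches on conducts, and so does the setting with all but $S$ on. The difference of their matrices is $\Delta_S(t)$. ∎

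#### 3) Routes and Crossings

We expand products of the matrices (11) using a labeled version of the routes of [1]. A *route* on $\{s,\ldots,t-1\}$ is a sequence of agents $i_s,\ldots,i_t$ joined by possible arcs, including self-arcs, together with a label $\ell_\tau$ for each step $\tau$. The label is either $0$ or a switch containing both $i_\tau$ and $i_{\tau+1}$. A step along an arc which is present only when $S$ is on must be labeled $S$. The constant sequence at agent $0$, with all labels $0$, is also a route.

The *weight* of a route is the product of the blocks $\Delta_{\ell_\tau}(\tau)_{i_{\tau+1}i_\tau}$, with later steps on the left, placed in block position $(i_t,i_s)$. An *$\mathcal O$-route* is one whose nonzero labels all belong to $\mathcal O$. By (11), the transition matrix of the constant sequence $\mathbb G_{\mathcal O}$ is the sum of the weights of all $\mathcal O$-routes.

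A *segment* of a route is a run of consecutive steps. A segment is *forward* if all of its agents are forward agents of one line. A *crossing* of a barrier $B$ is a route which stays in $B$ and satisfies the following conditions.

- Its first step is labeled by the entry switch of $B$.
- Its last step is labeled by the exit switch of $B$.
- No other step has either of these labels.

Return outlets lead only out of $B$, and return inlets can be entered only from outside $B$. A crossing therefore passes through exactly one switch in each layer, and has a step labeled by that switch. These switches determine its *type* $\sigma\in\Sigma$. Let $K^B_\sigma(\mathcal I)$ be the sum of the weights of the crossings of $B$ on $\mathcal I$ which have type $\sigma$. It is zero if $|\mathcal I|\le1$.

Say that $B$ is *set to $\sigma$* if its entry and exit switches are on and, in each layer $j$, only switch $\sigma_j$ is on.

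**Lemma 3.** *The following statements are true.*

1. *A forward segment through a switch has a step labeled by that switch. A forward segment through a barrier contains a crossing of that barrier.*
2. *Suppose a route starts outside $\mathcal L_r$. Up to and including its first visit to $o_r$, if there is one, it enters no return inlet of line $r$. Whenever it is at a forward agent of line $r$ during this period, it has arrived by a forward segment from the input of that line.*
3. *For fixed $B$ and $\mathcal I$, the maps $K^B_\sigma(\mathcal I)$, $\sigma\in\Sigma$, span a space of dimension at most $N^2|\mathcal I|^2$.*

**Proof of Lemma 3:** The arc from a forward inlet to its forward outlet is present only when the switch is on. So a forward segment through a barrier has steps labeled by the entry switch, and later has steps labeled by the exit switch. The segment from the last of the former to the first of the latter is a crossing. This proves statement 1.

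The return inlets of line $r$ are fed only by the distribution tree, which is fed only by $o_r$. The set of forward agents can be entered only at the input of the line or from a return inlet. This proves statement 2.

Every crossing uses the arc from the entry switch to the first layer exactly once, say at step $\tau$. It uses the arc from the last layer to the exit switch exactly once, say at step $\tau'$. Both steps have label $0$. The corresponding blocks have rank at most $N$, so they factor through $\mathbb R^N$. Summing separately over the three portions of the crossing gives

$$
K^B_\sigma(\mathcal I)=\sum_{\tau,\tau'\in\mathcal I}U(\tau')\,\Psi_\sigma(\tau',\tau)\,V(\tau).
$$

Here each $\Psi_\sigma(\tau',\tau)$ is an $N\times N$ matrix. The maps $V(\tau)$ and $U(\tau')$ account for the portions in the entry and exit switches, so they do not depend on $\sigma$. This proves statement 3. ∎

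#### 4) Technical Results

The next lemma bounds the cost of deleting all routes which contain a crossing.

**Lemma 4.** *Let $\mathcal B$ be a set of barriers, and let $\mathcal O$ be a conducting setting in which each $B\in\mathcal B$ is set to some $\sigma(B)$. Let $\Gamma$ be the sum of the weights of the $\mathcal O$-routes on $\mathcal I$ which contain no crossing of a barrier in $\mathcal B$. Then*

$$
\|\Gamma\|_{\mathcal I}\le\exp\Big(\sum_{B\in\mathcal B}\ \sum_{\mathcal J\subset\mathcal I}\big\|K^B_{\sigma(B)}(\mathcal J)\big\|_{\mathcal J}\Big),
$$

*where $\mathcal J$ ranges over the subintervals of $\mathcal I$.*

**Proof of Lemma 4:** Distinct crossings contained in one route have no step in common. For different barriers this holds because the barriers are disjoint. For a single barrier it follows from the conditions on the labels.

The indicator that a route has no crossing of a barrier in $\mathcal B$ equals $\sum(-1)^{|\mathcal C|}$, summed over all sets $\mathcal C$ of such crossings in the route. Multiply by the weight of the route and sum over all $\mathcal O$-routes. Grouping the terms according to the barriers and intervals of the selected crossings gives

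$$
\Gamma=\sum(-1)^h\,\Phi_h\,K^{B_h}_{\sigma(B_h)}(\mathcal J_h)\,\Phi_{h-1}\cdots\Phi_1\,K^{B_1}_{\sigma(B_1)}(\mathcal J_1)\,\Phi_0 .
$$

The sum is over $h\ge0$, over disjoint subintervals $\mathcal J_1,\ldots,\mathcal J_h$ in increasing order, and over $B_1,\ldots,B_h\in\mathcal B$. The $\Phi_a$ are the transition matrices of $\mathbb G_{\mathcal O}$ on the remaining gaps, and each has norm at most one. By (10),

$$
\|\Gamma\|\le\prod_{B,\mathcal J}\Big(1+\big\|K^B_{\sigma(B)}(\mathcal J)\big\|\Big),
$$

and the lemma follows. ∎

The central step is to show that the exponent in Lemma 4 can be made small.

**Proposition 1.** *For every barrier $B$ and every interval $\mathcal I$ with $|\mathcal I|\le T$, the following statements are true.*

1. *For every box $\omega$, $\ \big\|\sum_{\sigma\in\omega}K^B_\sigma(\mathcal I)\big\|\le8$.*
2. *There is a $\sigma\in\Sigma$ for which $\sum_{\mathcal J\subset\mathcal I}\|K^B_\sigma(\mathcal J)\|\le\frac18$.*

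**Proof of Proposition 1:** We use induction on $|\mathcal I|$, for all barriers at once. Both statements are trivial if $|\mathcal I|\le1$. Let $\mathcal I=\{s,\ldots,t\}$ with $t>s$, and suppose that both hold for all shorter intervals.

Consider statement 1. Let $S_{\rm in}$ and $S_{\rm out}$ be the entry and exit switches of $B$. Suppose $B$ belongs to line $r$, and let $B'$ be the other barrier of that line. Apply statement 2 to $B'$ and the interval $\mathcal I'=\{s+1,\ldots,t-1\}$, obtaining a type $\sigma'$. Define a setting $\mathcal O$ as follows.

- $S_{\rm in}$ and $S_{\rm out}$ are off. In layer $j$ of $B$, exactly the switches in $\omega_j$ are on.
- $B'$ is set to $\sigma'$, and its bypass is off.
- All other switches are on, including the bypass of $B$.

This setting conducts. Let $\Gamma$ be the sum of the weights of the $\mathcal O$-routes on $\mathcal I'$ which contain no crossing of $B'$. By Lemma 4, $\|\Gamma\|\le e^{1/8}<2$. We claim that

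$$
\sum_{\sigma\in\omega}K^B_\sigma(\mathcal I)=\Delta_{S_{\rm out}}(t)\,\Gamma\,\Delta_{S_{\rm in}}(s). \tag{12}
$$

The right side sums the weights of the routes whose first label is $S_{\rm in}$, whose last label is $S_{\rm out}$, and whose middle portion is counted in $\Gamma$. Those which stay in $B$ are exactly the crossings counted on the left. So it is enough to show that none of them leaves $B$.

The middle portion starts in $S_{\rm in}$ and ends in $S_{\rm out}$. As long as it has stayed in $B$, it cannot reach the forward outlet of $S_{\rm out}$, because that switch is off and its return inlet is fed from outside $B$. If it leaves $B$, it therefore does so first through a return outlet, and in doing so it leaves $\mathcal L_r$.

Apply statement 2 of Lemma 3 to the rest of the middle portion. To reach $o_r$, it would need a forward segment through $B'$ or through the bypass of $B'$. The first contains a crossing of $B'$, and the second uses a switch which is off. Hence it never reaches $o_r$. It can then enter $S_{\rm out}$ only by a forward segment from the input of the line. Such a segment passes through $S_{\rm in}$, which is off. This contradiction proves (12).

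By (10) and Lemma 2, the norm of (12) is at most $2\cdot2\cdot2=8$. This proves statement 1.

Statement 1 now holds for every subinterval $\mathcal J$ of $\mathcal I$, including $\mathcal I$ itself. Taking boxes with one element shows that each $K^B_\sigma(\mathcal J)$ has finite norm. Lemma 1 and statement 3 of Lemma 3 therefore give

$$
16^{-k}\sum_{\sigma\in\Sigma}\|K^B_\sigma(\mathcal J)\|\le8NT\,2^{-k}.
$$

At most $T^2/2$ subintervals have two or more steps. So the average over $\sigma$ of the sum in statement 2 is at most $4NT^32^{-k}$, which is at most $\frac18$ by (9). This proves statement 2 and completes the induction. ∎

**Proof of Theorem 4:** Let $\mathcal I$ be an interval with at most $T$ steps. Turn all bypasses off, and set each of the four barriers to the type supplied for $\mathcal I$ by statement 2 of Proposition 1. Consider three ways of completing the setting. In both lines, turn on

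- only the first middle switch;
- only the second middle switch; or
- both middle switches.

All three settings conduct. Let $\Gamma^1(\mathcal I)$, $\Gamma^2(\mathcal I)$ and $\Gamma^{12}(\mathcal I)$ be the corresponding sums of the weights of routes with no crossing of any barrier. By Lemma 4, each has norm at most $e^{4/8}<2$.

No route counted in these sums visits two different middle switches. To see this, suppose that it leaves a middle switch. If it leaves by the forward outlet, it cannot continue forward to the output of the line, since that requires a crossing of the second barrier. So before it can visit another middle switch, it must pass through a return outlet and out of $\mathcal L_1\cup\mathcal L_2$. By Lemma 3, it can then reach a middle switch or the output of a line only after a crossing of the first barrier of that line.

Now put

$$
Q(\mathcal I)=\Gamma^1(\mathcal I)+\Gamma^2(\mathcal I)-\Gamma^{12}(\mathcal I),
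$$

so that $\|Q(\mathcal I)\|\le6$. Among the routes counted in $\Gamma^{12}(\mathcal I)$, one with no label from a middle switch has coefficient $1+1-1=1$ in $Q(\mathcal I)$. One with labels from exactly one middle switch has coefficient $1-1=0$. There are no others. Thus $Q(\mathcal I)$ is a sum of weights of routes with no label from any middle switch or bypass.

Divide $\{0,\ldots,t-1\}$ into $h=\lfloor t/T\rfloor$ intervals $\mathcal I_1,\ldots,\mathcal I_h$ of $T$ steps each, followed by a shorter interval $\mathcal I_*$, which may be empty. Set

$$
\Omega=\Gamma^{12}(\mathcal I_*)\,Q(\mathcal I_h)\cdots Q(\mathcal I_1).
$$

By (10), $\Omega=\sum_g\nu(g)\Phi_g$ with $\sum_g|\nu(g)|\le2\cdot6^h$. Each factor leaves the state of agent $0$ unchanged, so $\sum_g\nu(g)=1$. This proves (6).

Finally, suppose a route from some $j\notin\mathcal L_r$ to $o_r$ were counted in $\Omega$. By Lemma 3, it contains a forward segment from the input of line $r$ to $o_r$. This segment has a step labeled by a middle switch, and that step must lie in $\mathcal I_*$. The segment then passes through the second barrier, since the bypass is off. It therefore contains a crossing within $\mathcal I_*$, which is excluded from $\Gamma^{12}(\mathcal I_*)$. Hence block $(o_r,j)$ of $\Omega$ is zero. ∎

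## VII. Tracking

We turn to the question in [1] about the gain from changes in the data to the tracking error. We treat the case in which $A$ is constant and $b(t)$ varies in the image of $A$, with $b(0)=0$. Put $x^*(t)=A^+b(t)$.

A *linear tracker* is a system (2), started at zero, with an additional term $D_i(t)b_i(t+1)$ in the update of $z_i$. The map $D_i(t)$ may depend on the view of agent $i$. The tracker's *gain* is the least $\gamma\in[0,\infty]$ such that

$$
|\Pi x_i(t)-x^*(t)|\le\gamma\,\sup_\tau|x^*(\tau+1)-x^*(\tau)|
$$

for all agents, times, inputs and sequences of sparse graphs. For constant $A$, the tracker of [1] is

$$
x_i(t+1)=A_i^+b_i(t+1)+\frac1{|\mathcal N_i(t)|}P_i\sum_{j\in\mathcal N_i(t)}x_j(t). \tag{13}
$$

**Corollary 2.** *If $T(\mu)\ge1$, every linear tracker with message length $N$ and radius $R$ has gain at least $(T(\mu)-1)/2$. If $\mu\ge1$, tracker (13) has gain at most $2\mu^23^\mu\kappa_\mu^2$.*

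**Proof of Corollary 2:** Take $b$ and $x^*$ from the proof of Theorem 1, and let $b(t)=tb$. Adjoining a constant copy of $b_i$ to $z_i$ puts the tracker in the form (2), with the same $N$ and $R$. Apply Theorem 4 at $t=T(\mu)-1$. The combined estimate of $o_1$ is zero, the solution is $tx^*$, and $\sum_g|\nu(g)|\le2$. So some run has error at least $t|x^*|/2$, while the solution changes by $|x^*|$ at each step.

The error of (13) obeys (7) with the forcing term $-P_i(x^*(t+1)-x^*(t))$. This term lies in both $\ker A_i$ and the row space of $A$. The contraction estimate in the proof of Theorem 2 therefore applies to the response to each forcing term. Summing these responses, with $q=\mu$ and $d=3$, gives the upper bound. ∎

The lower bound applies to trackers which contain a linear internal model of the ramp. Such a model may remove the limiting error, but it cannot remove this transient.

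## VIII. Least Squares and Consensus

For the least squares problem, $b$ need not lie in the image of $A$. Define $\varepsilon(t)$ as in §II, with the supremum now over all $b$ for which $x^*=A^+b\ne0$. In this problem, redundancy among the agents does not weaken the bound.

**Corollary 3.** *For every $A\neq0$ and every linear algorithm with $T(m-1)\ge1$, the least squares error satisfies (4) with $T=T(m-1)$.*

**Proof of Corollary 3:** Choose an agent $\ell$ and a vector $b_\ell$ with $A_\ell'b_\ell\ne0$, where the prime denotes transpose. Let all other $b_i$ be zero. Then $A^+b\neq0$. Repeat the proof of Theorem 1, with $\mathcal S$ the set of all agents other than $\ell$. ∎

Distributed averaging is the special case in which every $A_i$ is the scalar $1$.

Ordinary consensus requires a separate argument, because the agreed value may depend on the graph sequence. This is the reason for the two lines in Theorem 4. Let the $b_i$ and $x_i$ in (2) be scalars.

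**Corollary 4.** *Suppose that $T=T(m-1)\ge1$. Suppose that at time $t$, on every sequence of sparse graphs, a linear algorithm satisfies*

1. *$|x_i(t)-x_j(t)|\le\delta$ for all $i,j$ and all $b\in\{0,1\}^m$;*
2. *$|x_i(t)-1|\le\delta$ for all $i$ when $b$ is the vector $\mathbf 1$ of ones.*

*Then $\delta\ge\frac14\,6^{-\lfloor t/T\rfloor}$.*

**Proof of Corollary 4:** Apply Theorem 4 to any $m-1$ agents, and let $\xi$ be the indicator vector of $\mathcal L_1$. Write $x_i^g(b)$ for the estimate of agent $i$ at time $t$. The vector $\mathbf 1-\xi$ vanishes on $\mathcal L_1$, and $\xi$ vanishes on $\mathcal L_2$. Hence

$$
\sum_g\nu(g)\,x^g_{o_1}(\mathbf 1-\xi)=0,\qquad\sum_g\nu(g)\,x^g_{o_2}(\xi)=0.
$$

It follows that

$$
1=\sum_g\nu(g)\Big[\big(1-x^g_{o_1}(\mathbf 1)\big)+\big(x^g_{o_1}(\xi)-x^g_{o_2}(\xi)\big)\Big]\le4\delta\cdot6^{\lfloor t/T\rfloor}.
$$

This is the stated bound. ∎

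On sparse graphs, the equal-neighbor rule reaches accuracy $\delta$ in $2^{O(m)}\log(1/\delta)$ steps, because every entry of a product of $m-1$ of its update matrices is at least $3^{-(m-1)}$; see [20]. So for linear consensus on these graphs, with fixed radius and subexponential message length, memory and negative weights can improve at most the constant in the exponent.

## IX. Differentiable Algorithms

Linearization, used for memoryless rules in [8], extends Theorem 1 to some nonlinear algorithms. Suppose the states are finite dimensional. Let the initial state of agent $i$ be a function of $b_i$, and let its estimate be a function of its state and the time. Let each message be an $\mathbb R^N$-valued function of the sender's state. Let each new state be a function of the agent's old state and the messages it receives. The last two kinds of function may depend on the time and on the current view of the agent which evaluates them.

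**Corollary 5.** *If all of these functions vanish at the origin and are differentiable there, then the conclusion of Theorem 1 holds.*

**Proof of Corollary 5:** The derivatives at the origin define a linear algorithm with the same $N$ and $R$. Fix $t$. The proof of Theorem 1 gives a vector $b$ and a graph sequence for which the estimate $\hat x$ of agent $o_1$ in this linear algorithm has relative error at least the right side of (4).

By the chain rule, the nonlinear algorithm with data $\theta b$ and the same graph sequence produces the estimate $\theta\hat x+o(\theta)$. The solution of least norm is $\theta x^*$. Letting $\theta\to0$ gives (4). ∎

Push-sum and relaying avoid this corollary because they carry weights or flags which are nonzero, and which depend on the graphs, even when $b=0$.

## X. Concluding Remarks

For linear algorithms whose gains are determined by time and by the current topology within a fixed radius, we have shown that solving $Ax=b$ over switching directed graphs requires, in the worst case, a running time or a message length exponential in $\mu$. Under the hypotheses of Corollary 1, the algorithm of Mou, Liu and Morse is optimal among these algorithms on sparse graphs, up to the constant in the exponent. A polynomial guarantee therefore has to come from outside this class, for example from nonsmooth updates or from gains computed from past graphs, or else from further assumptions on the network.

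The results are asymptotic. The constant $c$ is very small, and we have not tried to optimize it. Theorem 1 gives no bound on the running time alone once messages are longer than $2^{3c\mu/R}$. It also remains to be determined whether linear algorithms with short messages need time $2^{\Theta(m)}$ or $m^{\Theta(m)}$, or something in between, when degrees are unrestricted.
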